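\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Electricity market dynamics with common noise: existence of equilibrium and conditions for unique entry and exit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field game of entry and exit in electricity markets of Bassière, Dumitrescu and Tankov, who obtain a relaxed equilibrium with deterministic prices under regularity and strong convexity assumptions. We prove that an equilibrium in randomized stopping times exists under an arbitrary common noise, with prices adapted to that noise. We keep the price cap and the common discount rate, but demand and carbon price need only be nonnegative and progressively measurable, and supply curves only nondecreasing. We then give conditions under which the entry and exit times themselves are unique and not randomized. With positive discounting, it suffices that capital costs and scrap values be independent of each other and of the noises, with atomless laws. Further conditions cover constant costs and square-root dynamics. An example shows that entry need not be unique when all projects have the same capital cost.
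\end{abstract}

Key words: mean-field games, optimal stopping, common noise, electricity markets.

\section{Introduction}

A decision to build or retire a power plant commits capital for decades, and many of the risks over such a horizon are shared by the whole industry. A change in carbon policy, a cut in gas supply or a windless year reaches all producers at once and does not average out. A model of the energy transition should allow for these shocks. Ideally, it should also predict a single path of installed capacity in each scenario.

Bassière, Dumitrescu and Tankov \cite{BDT} describe the industry as a mean-field game (MFG) with several technologies, construction times, endogenous fuel prices, and producers who may enter and later leave. Their Theorem 1 provides a relaxed Nash equilibrium, that is, a solution in terms of occupation measures, and their Proposition 2 shows that its prices are unique. They work without common noise and assume that
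\begin{itemize}
\item demand and carbon price have finite variation;
\item the initial distributions have a logarithmic moment;
\item the capacity and offer functions are smooth;
\item the exogenous supply functions have strongly convex primitives.
\end{itemize}
They do not address the uniqueness of the investment decisions.

The aim of this paper is to strengthen their result in two directions. First, Theorem \ref{exist} removes all four assumptions and allows any common noise in continuous time. The noise may drive demand, the carbon price, the fuel supply and the states of the plants, and the equilibrium prices are adapted to it. Discontinuous life cycles, stepwise merit orders and markets without baseline supply are covered. What we retain is the structure of the market: finite capacity, nonnegative costs, a price cap and a common discount rate. Corollary \ref{cor} shows that the theorem contains the one in \cite{BDT}.

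Second, Theorem \ref{unique} establishes uniqueness of the entry and exit times and shows that producers do not randomize. With positive discounting, this holds for any state dynamics once capital costs and scrap values have atomless laws, however concentrated. It holds even when prices are not unique. For the dynamics of \cite{BDT}, under the Feller condition and mild conditions on the costs and initial laws, exit is unique given entry without any dispersion of costs. The same is not true of entry: we construct a market with a constant capital cost and a continuum of equilibria. In such markets, a vanishing uniform dispersion of capital costs selects unique entry probabilities (Proposition \ref{select}).

After a review of related work, Section \ref{model} sets out the market and Section \ref{mfg} states the results. Section \ref{example} contains the example. The proofs are in the appendix.

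\subsection{Literature review}

\paragraph{Entry and exit models for electricity markets}
The model of \cite{BDT} grew out of \cite{ADT}, where conventional producers only exit and renewable producers only enter. Common noise was added to the latter in \cite{DLT2}, in discrete time and with finitely many noise states. Recently, \cite{DPTT} obtained a non-randomized equilibrium for an entry game with an atomless distribution of types, assuming deterministic demand of bounded variation. The uniqueness results of these papers concern prices.

\paragraph{Mean-field games of optimal stopping with common noise}
For continuous rewards, \cite{CDL} constructs weak equilibria, whose mean field need not be a function of the common noise. Equilibria adapted to the noise are known under strategic complementarity \cite{CDL,HTZ,FP}, which is the opposite of the interaction in a competitive market. They are also known when the noise is generated by a countable partition \cite{FP}, which excludes Brownian shocks. We treat a more specific interaction than \cite{FP}, but with no restriction on the noise and with two successive stopping times.

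\paragraph{Competitive equilibrium and optimization models}
Our existence proof rests on the classical link between competitive equilibrium and surplus maximization; see \cite{LP,BK,BB} for industries with aggregate shocks and \cite{BoDT,PT} for potential MFG of optimal stopping. We express this link as a saddle point problem, using the price function of \cite[Proposition 1]{BDT}. Weak compactness of prices then suffices, and no estimate of their variation is needed. Compactness of randomized stopping times goes back to \cite{BC}. Representations of occupation measures by stopping rules appear, under other hypotheses, in \cite{Rost,CS,DLT1}.

\paragraph{Uniqueness and non-randomized strategies}
Without common noise and for a single stopping time, \cite{CDD} proves uniqueness under a Lasry--Lions monotonicity condition, and \cite{DDFX} studies games regularized by an entropy term. The idea that heterogeneity removes randomization is due to Harsanyi \cite{Har}; it is used for stopping games in \cite{Nutz,DPTT}. Our exchange arguments are in the spirit of monotone comparative statics \cite{Top}. We apply them to two producers who differ only in a short stretch of their private noise, or in their initial state.

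\section{The model}\label{model}

We follow \cite{BDT} and work directly with a continuum of producers, on a horizon $[0,T]$. The common noise is an arbitrary filtered probability space $(\Omega^0,\mathcal F^0,\mathbb F^0,\PP^0)$ satisfying the usual conditions. A price vector $y=(y^p,y^{op},y^1,\dots,y^d)$ lists the peak and off-peak electricity prices and the prices of $d$ fuels. The two periods $h\in\{p,op\}$ have weights $c_p,c_{op}>0$ with sum one.

\subsection{Power plants}

There are $N$ classes of producers. Class $i$ has total capacity $M_i\in(0,\infty)$. Its members choose entry and exit dates $(s_1,s_2)$ in a set $\Delta_i$, which is
\begin{itemize}
\item $\{0\}\times[0,T]$ for \emph{existing plants};
\item $\{0\le s_1\le s_2\le T\}$ for \emph{reversible projects};
\item $[0,T]\times\{T\}$ for \emph{irreversible projects}.
\end{itemize}
The available capacity at age $a$ is $\lambda_i(a)$, where $\lambda_i:\R_+\to\R_+$ is bounded and Borel. We set $\lambda_i=0$ at negative ages.

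The representative producer of class $i$ has a private noise $(\Omega^i,\mathcal F^i,\mathbb F^i,\PP^i)$, independent of the common one. Its initial age $A^i\ge0$ is $\mathcal F^i_0$-measurable, and is zero for projects. Its state $X^i$ is progressively measurable for the product of $\mathbb F^0$ and $\mathbb F^i$.

The capital cost $K_i$ and the scrap value $\widetilde K_i$ are nonnegative integrable random variables revealed at time zero. They are independent of each other and of both noises, and we realize them as the coordinates of $\R_+^2$. In \cite{BDT} they are constants. For existing plants $K_i=0$. The fixed cost $\kappa_i$, the discount rate $\rho$ and the rate of decay of costs $\gamma_i$ are nonnegative constants, and $r_i=\rho+\gamma_i$.

\subsection{Conventional producers}

In a conventional class, $X^i\ge0$ is an operating cost. One unit of electricity requires $f_i>0$ units of fuel $k(i)$, of carbon intensity $e_{k(i)}\ge0$. The offer function $F_i:\R_+\to[0,1]$ is nondecreasing, and $G_i(z)=\int_0^{z^+}F_i$. Given the carbon price $P^C$, the gain per unit of capacity is
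\[
g_i(t,y,x)=\sum_h c_h\,G_i\big(y^h-f_ie_{k(i)}P^C_t-f_iy^{k(i)}-x\big).
\]

\subsection{Renewable producers}

In a renewable class, $X^i\in[0,1]$ is the capacity factor and
\[
g_i(t,y,x)=x\sum_h c_h\,y^h .
\]

Some results concern the particular dynamics of \cite{BDT}. Put $\mathcal O=(0,\infty)$ and $\varsigma(x)=x$ for a conventional class, and $\mathcal O=(0,1)$ and $\varsigma(x)=x(1-x)$ for a renewable one. The class is \emph{diffusive} if $\mathbb F^i$ is generated by $(A^i,X^i_0)$ and an independent Brownian motion $W^i$, and
\[
dX^i_t=k^i(\theta^i-X^i_t)\,dt+\delta^i\sqrt{\varsigma(X^i_t)}\,dW^i_t,\qquad k^i,\delta^i\ge0,\quad\theta^i\in\overline{\mathcal O}.
\]
A diffusive class is \emph{regular} if $\delta^i>0$, $X^i_0\in\mathcal O$, and the Feller condition holds: $2k^i\theta^i\ge(\delta^i)^2$ and, for renewables, also $2k^i(1-\theta^i)\ge(\delta^i)^2$. The state then never leaves $\mathcal O$.

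\subsection{Demand and exogenous supply}

The demands $D^p,D^{op}$ and the carbon price $P^C$ are $\mathbb F^0$-progressively measurable with values in $\R_+$. The baseline electricity supply $F_0(t,z)$ and the fuel supplies $\Phi_k(t,z)$ take values in $\R_+$. They are nondecreasing in the price $z\ge0$ and $\mathbb F^0$-progressively measurable for each $z$. No integrability is required. We write $G_0$ and $\overline\Phi_k$ for their primitives in $z$ vanishing at zero.

Electricity prices are capped at $P^*$. No plant buys fuel at a price above $\overline P=P^*/\min_if_i$, so we take prices in the box
\[
\mathbb B=[0,P^*]^2\times[0,\overline P]^d .
\]

\section{Entry and exit mean-field game}\label{mfg}

\subsection{Definition of the mean-field setting}

Let $\mathbb H^i$ be the usual augmentation of the filtration on $\Omega^0\times\Omega^i\times\R_+^2$ generated by the two noises and the two costs. Let $\mathbb G^i$ be defined likewise after adding an independent uniform variable $U$, revealed at time zero. A \emph{strategy} is a $\Delta_i$-valued pair $\tau^i=(\tau^i_1,\tau^i_2)$ of $\mathbb G^i$-stopping times. It is \emph{pure} if both are $\mathbb H^i$-stopping times.

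Write $\E^0$ for integration over all variables except $\omega^0$. A strategy generates the random occupation flow
\[
m^i_t=M_i\,\E^0\big[\delta_{(A^i+t-\tau^i_1,\,X^i_t)}\one_{\tau^i_1<t\le\tau^i_2}\big].
\]

\subsection{Price formation}\label{clearing}

Given these flows, define the convex function $H_t=H^{\rm prod}_t+H^{\rm ext}_t$ by
\begin{align*}
H^{\rm prod}_t(y)&=\sum_i\int\lambda_i(a)\,g_i(t,y,x)\,m^i_t(da,dx),\\
H^{\rm ext}_t(y)&=\sum_hc_h\big(G_0(t,y^h)-y^hD^h_t\big)+\sum_k\overline\Phi_k(t,y^k).
\end{align*}
A price vector \emph{clears the markets} at time $t$ if it minimizes $H_t$ on $\mathbb B$.

For continuous curves, $\partial H_t/\partial y^h$ is $c_h$ times the excess supply of electricity, and $\partial H_t/\partial y^k$ is the excess supply of fuel $k$. Clearing thus means that supply equals demand, except for loss of load at the cap and unused supply at price zero. If the curves jump, the sum rule for subdifferentials gives the same description, with each quantity chosen between the left and right limits of its curve.

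In \cite[Proposition 1]{BDT}, the same function is minimized with unbounded fuel prices and with $D^h_t-R_t$ replaced by its positive part, where $R_t$ is the renewable output. If $F_0$ and the $\Phi_k$ are strictly increasing, the minimizers are the same. Indeed, both functions increase strictly in $y^k$ beyond $\overline P$. When $R_t>D^h_t$ both increase strictly in $y^h$, and they agree once all such $y^h$ are set to zero.

\subsection{Optimization functionals}

Let $\mathcal P$ be the set of $\mathbb F^0$-progressively measurable $\mathbb B$-valued processes, identified when equal $dt\otimes d\PP^0$-almost everywhere. Given $P\in\mathcal P$, a producer of class $i$ maximizes $J_i(\tau^i,P)=\E[\Gamma_i(\tau^i_1,\tau^i_2;P)]$, where
\begin{multline*}
\Gamma_i(s_1,s_2;P)=\int_{s_1}^{s_2}e^{-\rho t}\lambda_i(A^i+t-s_1)\big(g_i(t,P_t,X^i_t)-\kappa_i\big)dt\\
-K_ie^{-r_is_1}+\widetilde K_ie^{-r_is_2}.
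\end{multline*}

\subsection{Definition and properties of Nash equilibrium}

\begin{definition}\label{def}
An equilibrium consists of strategies $\tau=(\tau^1,\dots,\tau^N)$ and a price process $P\in\mathcal P$ such that
\begin{itemize}
\item[i.] each $\tau^i$ maximizes $J_i(\cdot,P)$;
\item[ii.] $P_t$ clears the markets for the flows generated by $\tau$, $dt\otimes d\PP^0$-almost everywhere.
\end{itemize}
\end{definition}

\begin{theorem}\label{exist}
For any data as in Section \ref{model}, the following hold.
\begin{itemize}
\item[i.] There exists an equilibrium.
\item[ii.] If $(\tau,P)$ and $(\tau',P')$ are equilibria, so is $(\tau,P')$.
\item[iii.] If $F_0$ is strictly increasing in the price, all equilibria have the same electricity prices. If $\Phi_k$ is strictly increasing in the price, they have the same price of fuel $k$.
\end{itemize}
\end{theorem}

The next result applies class by class. It assumes nothing more about the other classes, the supply curves or the common noise.

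\begin{theorem}\label{unique}
Assume $r_i>0$, and let $\tau,\tau'$ be the strategies of class $i$ in two equilibria.
\begin{itemize}
\item[i.] We have $\tau_1=\tau'_1$ almost surely if the class consists of existing plants, or if one of the following holds:
\begin{itemize}
\item[(E1)] the law of $K_i$ is atomless;
\item[(E2)] the class is regular diffusive and consists of irreversible projects, $\lambda_i$ is nondecreasing on $[0,T]$, $K_i>0$, and the law of $X^i_0$ is atomless.
\end{itemize}
\item[ii.] We have $\tau_2=\tau'_2$ almost surely on $\{\tau_1=\tau'_1\}$ if the class consists of irreversible projects, or if one of the following holds:
\begin{itemize}
\item[(X1)] the law of $\widetilde K_i$ is atomless;
\item[(X2)] the class is regular diffusive and $\kappa_i\lambda_i(a)+\widetilde K_i>0$ for all $a\ge0$. It consists either of reversible projects with $K_i>\widetilde K_i$, or of existing plants for which the law of $X^i_0$ given $A^i$ is atomless.
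\end{itemize}
\item[iii.] If the class satisfies one condition of i and one condition of ii, its equilibrium strategy is unique and pure.
\end{itemize}
\end{theorem}

When iii applies to every class, the installed capacity is a uniquely determined function of the common noise. By (E2) and (X2), this can happen with constant costs in markets where conventional producers only exit and renewable producers only enter.

When the capital costs are constant and entry is not unique, a small dispersion singles out the entry probabilities.

\begin{proposition}\label{select}
Assume that $K_i$ is constant and $r_i>0$ in every class of projects. For these classes put $\xi^i_t=\PP(\tau^i_1\le t\mid\mathcal H^i_T)$ and
\[
\Xi=\sum_iM_i\,\E\int_0^Tr_ie^{-r_it}(\xi^i_t)^2dt .
\]
Then $\Xi$ attains its minimum over equilibria, and all minimizers have the same entry probabilities $\xi^*$.

Now replace each of these $K_i$ by $K_i+\varepsilon\zeta$, where $\zeta$ is private, independent and uniform on $[0,1]$. The equilibrium entry probabilities, averaged over $\zeta$, converge to $\xi^*$ in $L^2(dt\otimes d\PP)$ as $\varepsilon\downarrow0$.
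\end{proposition}

\subsection{Relation to relaxed equilibria}\label{relaxed}

Suppose that $\mathbb F^0$ is trivial, the costs are constant and all classes are diffusive. A technology of \cite{BDT} consists of a class of existing plants and a class of reversible projects with the same parameters. Their initial distributions, weighted by capacity, are $\nu_0(da,dx)$ and $\hat\nu_0(dx)$. A pair of strategies for the two classes generates four measures, again weighted by capacity:
\begin{itemize}
\item the law $\hat\mu$ of the time and state at which projects enter;
\item the occupation measure $\hat m=\hat m_t\,dt$ of projects before entry;
\item the law $\mu$ of the time, age and state at exit, summed over the two classes;
\item the sum $m=m_t\,dt$ of the two occupation measures after entry.
\end{itemize}

Let $\widehat{\mathcal L}$ be the generator of the state and $\mathcal L=\widehat{\mathcal L}+\partial_a$. In \cite{BDT} the producers optimize over the set $\mathcal R$ of all finite positive measures $(\hat\mu,\hat m,\mu,m)$ satisfying
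\begin{align}
\int u\,d\nu+\int(\partial_t+\mathcal L)u\,dm&=\int u\,d\mu,&\nu&=\delta_0(dt)\nu_0+\hat\mu\,\delta_0(da),\label{lp}\\
\int\hat u\,d\hat\nu+\int(\partial_t+\widehat{\mathcal L})\hat u\,d\hat m&=\int\hat u\,d\hat\mu,&\hat\nu&=\delta_0(dt)\hat\nu_0 .\notag
\end{align}
Here $u\in C^{1,2,2}_b$ and $\hat u\in C^{1,2}_b$ range over the test functions for which the integrals exist. We let the age vary in $\R_+$; the compact age set of \cite{BDT} is understood to contain all attainable ages.

\begin{proposition}\label{represent}
For any finite $\nu_0$ and $\hat\nu_0$, the set $\mathcal R$ is exactly the set of measures generated by pairs of strategies.
\end{proposition}

\begin{corollary}\label{cor}
In the model of \cite{BDT}, let $F_0$ and the $\Phi_k$ be strictly increasing, so that the measures determine the prices. Allow any finite initial measures, nonnegative Borel $D^p,D^{op},P^C$, bounded Borel $\lambda_i$ and nondecreasing $F_i$. Then the relaxed Nash equilibria are exactly those generated by the equilibria of Definition \ref{def}. In particular they exist, have the same prices almost everywhere, and are subject to Theorem \ref{unique}.
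\end{corollary}

\begin{proof}
On measures generated by strategies, the objective of a technology in \cite{BDT} is the sum of $M_iJ_i$ over its two classes. The two notions of optimality therefore agree by Proposition \ref{represent}. The clearing conditions agree by Section \ref{clearing}. Now apply Theorem \ref{exist}.
\end{proof}

\section{Illustration: a continuum of equilibria}\label{example}

We show that neither the dispersion in (E1) nor the monotonicity of $\lambda_i$ in (E2) can simply be dropped. Consider a single regular diffusive class of renewable projects, with no common noise and no fuel. Let $X_0$ be uniform and
\[
T=8,\quad M=k=\delta=\gamma=1,\quad\theta=\tfrac12,\quad\rho=\kappa=\widetilde K=0,\quad K=e^2/2 .
\]
Take $\lambda=\one_{[1,4)\cup[5,\infty)}$, so that construction lasts one year and a one-year outage starts at age four. Let both electricity prices equal $P_t$, where $P_t$ is $0$ on $[0,3)$, $1$ on $[4,5)$, $e^2$ on $[6,7)$ and $50$ elsewhere. Exit at $T$ is optimal, so it does not matter whether the projects are reversible.

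Since $\lambda(t-\tau_1)$ is $\mathcal G_{t-1}$-measurable, entry at $\tau_1$ yields $\E[\Lambda(\tau_1)]$, where
\[
\Lambda(s)=\int_3^8\lambda(t-s)P_tY_t\,dt-Ke^{-s},\qquad Y_t=\E[X_t\mid\mathcal G_{t-1}]\in[\tfrac14,1].
\]
Entry at $0$ misses the period $[4,5)$, and entry at $2$ misses $[6,7)$. As $\E[X_t\mid\mathcal G_2]=\frac12+(X_2-\frac12)e^{2-t}$, the terms in $X_2$ cancel and
\begin{equation}\label{tie}
\E[\Lambda(0)-\Lambda(2)\mid\mathcal G_2]=\tfrac12(e^2-1)-K(1-e^{-2})=0 .
\end{equation}

Put $\hat s=0$ if $s\le1$ and $\hat s=2$ otherwise, and let $\ell=|s-\hat s|\wedge1$. Moving the entry date from $\hat s$ to $s$ loses a period of length at least $\ell$ at price $50$. It recovers a period of length at most $\ell$ at a price at most $e^2$, and it saves at most $K\ell$ in capital. Since $50/4>e^2+K$, we get $\Lambda(s)\le\Lambda(\hat s)$. Because $\{\tau_1\le1\}\in\mathcal G_2$, \eqref{tie} then gives $\E[\Lambda(\tau_1)]\le\E[\Lambda(0)]$, with equality whenever $\tau_1$ takes values in $\{0,2\}$.

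Let $B\subset(0,1)$ be any Borel set of measure $\frac12$ that is symmetric about $\frac12$. Entering at $0$ if $X_0\in B$ and at $2$ otherwise is optimal, and the resulting output is
\[
R_t=\tfrac14\big(\lambda(t)+\lambda(t-2)\big)
\]
whatever $B$ is. Choose $F_0(z)=z$, $P^*=100$ and $D^p=D^{op}=P+R$. Every such $B$ gives an equilibrium, and sets that differ by more than a null set give different entry measures. Choosing the date by a fair coin gives an equilibrium that is not pure.

The example relies on the outage. We do not know whether entry is unique for reversible projects with a constant capital cost and the life cycle $\one_{[T_0,T_1]}$.

\appendix
\section{Proof of the main results}

\subsection{Preliminary lemmas}

In this subsection we fix a class and a price process $P$, and drop the index $i$. A strategy is \emph{optimal} if it maximizes $J(\cdot,P)$. An \emph{extended strategy} is defined like a strategy, with $U$ replaced by any independent source of randomness revealed at time zero.

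Write $\Omega=\Omega^0\times\Omega^i\times\R^2_+$. The set of probability kernels from $(\Omega,\mathcal H_T)$ to the compact set $\Delta$, identified when almost surely equal, is compact for the weakest topology making
\[
\pi\mapsto\E\int\psi\,d\pi
\]
continuous for all $\psi\in L^1(\Omega;C(\Delta))$; see \cite{Bal}. Let $\Pi$ be the subset of kernels whose image under $(s_1,s_2)\mapsto(s_1\wedge t,s_2\wedge t)$ is $\mathcal H_t$-measurable for every $t$.

\begin{lemma}\label{kernel}
\begin{itemize}
\item[i.] The conditional law given $\omega\in\Omega$ of an extended strategy belongs to $\Pi$.
\item[ii.] Every $\pi\in\Pi$ is the conditional law of a strategy.
\item[iii.] $\Pi$ is convex and compact, and $J(\pi,P)=\E\int\Gamma\,d\pi$ is affine and continuous on $\Pi$.
\end{itemize}
In particular, no extended strategy does better than an optimal strategy.
\end{lemma}

\begin{proof}
\emph{Part i.} By Fubini's theorem the image at time $t$ is $\mathcal H_{t+\varepsilon}$-measurable for every $\varepsilon>0$, and $\mathbb H$ is right-continuous.

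\emph{Part ii.} Split $U$ into independent uniform variables $U_1,U_2$, and define $\tau_1$ by
\begin{equation}\label{quantile}
\{\tau_1\le t\}=\{U_1\le\pi(s_1\le t)\}.
\end{equation}
Fix a rational $q\in(0,T)$. By right-continuity, the measures $\pi(ds_1,s_2\le q)$ and $\pi(ds_1)$, restricted to $[0,q]$, are $\mathcal H_q$-measurable. The upper limit of their ratios over the dyadic cells of $[0,q]$ is a density $\varphi_q(\omega,s_1)$ of the first with respect to the second, and it is $\mathcal H_q\otimes\mathcal B([0,q])$-measurable. Set $\varphi_q=0$ for $s_1>q$, and
\[
\tau_2=T\wedge\inf\{q:\varphi_q(\omega,\tau_1)\ge U_2\}.
\]
Each $\varphi_q(\omega,\tau_1)$ is $\mathcal G_q$-measurable, so $\tau_1$ and $\tau_2$ are stopping times. For fixed $\omega$ and almost every $s_1$, the map $q\mapsto\varphi_q(\omega,s_1)$ is, on the rationals, the distribution function of $s_2$ given $s_1$. Hence $(\tau_1,\tau_2)$ has conditional law $\pi$.

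\emph{Part iii.} A kernel belongs to $\Pi$ if and only if
\[
\E\Big[(Z-\E[Z\mid\mathcal H_t])\int\psi(s_1\wedge t,s_2\wedge t)\,d\pi\Big]=0
\]
for all $t$, all bounded $Z$ and all continuous $\psi$. These conditions are linear and closed.

Translations are continuous in $L^1$, so the map
\[
(s_1,s_2)\mapsto\one_{(s_1,s_2]}(\cdot)\,\lambda(A+\cdot-s_1)
\]
is continuous from $\Delta$ to $L^1([0,T])$. Since $0\le g\le P^*$ and the costs are integrable, $\Gamma\in L^1(\Omega;C(\Delta))$.
\end{proof}

\begin{lemma}\label{slope}
If the law of $K$ is atomless, $\E[e^{-r\tau_1}]$ is the same for all optimal strategies. If the law of $\widetilde K$ is atomless, the same holds for $\E[e^{-r\tau_2}]$.
\end{lemma}

\begin{proof}
We treat $K$; the other case is identical up to a sign. Let $J_z$ be the objective when $K$ is replaced by the constant $z$, and let $v(z)$ be its supremum. For each strategy $\sigma$ of that problem, $z\mapsto J_z(\sigma)$ is affine with slope $-\E[e^{-r\sigma_1}]\in[-1,0]$. Thus $v$ is convex and $1$-Lipschitz.

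By Fubini's theorem, freezing $K=z$ in a strategy $\tau$ gives a strategy $\tau^z$ for almost every $z$. Hence $J(\tau,P)\le\E[v(K)]$. This bound is the supremum of $J(\cdot,P)$: partition $\R_+$ into short intervals, and use on each of them a nearly optimal strategy for its left endpoint.

If $\tau$ is optimal, it follows that $J_z(\tau^z)=v(z)$ for almost every $z$, so the slope of $\tau^z$ is a subgradient of $v$ at $z$. The function $v$ is differentiable outside a countable set, which $K$ avoids almost surely. Therefore $\E[e^{-r\tau_1}]=-\E[v'(K)]$.
\end{proof}

Suppose now that the class is regular diffusive. A strategy is a function of the inputs $(\omega^0,K,\widetilde K,U,A,X_0,W)$. We construct a \emph{twin} of the producer by resampling one input, in one of two ways.
\begin{itemize}
\item[(a)] Set $q=0$ and replace $X_0$ by a conditionally independent copy given $A$. We do this only when the law of $X_0$ given $A$ is atomless.
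\item[(b)] Fix $0<q'<q<T$ and replace the increments of $W$ on $[q',q]$ by an independent copy.
\end{itemize}
A dagger marks quantities evaluated at the inputs of the twin. Given the $\sigma$-field $\mathcal C$ of the shared inputs, the two producers are independent and identically distributed.

Let $\mathbb J$ be the usual filtration generated by both producers. For either of them, the input specific to the other can be generated from $A$ and independent randomness. A $\Delta$-valued pair of $\mathbb J$-stopping times is therefore an extended strategy for both.

Let $\mathcal E\in\mathcal J_q$ be the event that the first producer is in the better state at time $q$. This means $X_q<X^\dagger_q$ in a conventional class and $X_q>X^\dagger_q$ in a renewable one. Write $g_t=g(t,P_t,X_t)$.

\begin{lemma}\label{twin}
Let $\mathcal N$ be an event determined by the inputs of the first producer. Let $w\ge0$ be a bounded measurable process vanishing before $q$ and outside $\mathcal E$, and let $\Theta\ge0$ be integrable. Assume that $\Theta>0$ on $\mathcal N\cap\mathcal N^\dagger\cap\mathcal E$ and that
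\begin{equation}\label{exchange}
\E\int_0^Tw_tg_t\,dt\ \le\ \E[\Theta]\ \le\ \E\int_0^Tw_tg^\dagger_t\,dt .
\end{equation}
Then $\PP(\mathcal N)=0$.
\end{lemma}

\begin{proof}
We have $X_q\ne X^\dagger_q$ almost surely. In case (a) this follows from the assumption on $X_0$. In case (b) it holds because a nondegenerate one-dimensional diffusion has transition densities \cite[Section 4.11]{IM}.

After $q$, the two states solve the same equation with the same Brownian motion. They stay in $\mathcal O$, where the coefficients are locally Lipschitz. Their difference thus solves a linear equation and never vanishes.

It follows that on $\mathcal E$, for $t\ge q$, we have $g_t\ge g^\dagger_t$, with equality only if both are zero. This is clear for renewables. For conventional producers, $G$ is convex, nondecreasing and zero on $\R_-$, hence strictly increasing wherever it is positive.

Now \eqref{exchange} forces $w(g-g^\dagger)=0$ almost everywhere. Hence $wg^\dagger=0$ almost everywhere, and $\E[\Theta]=0$. By exchangeability of the two producers,
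\[
\E\big[\PP(\mathcal N\mid\mathcal C)^2\big]=\PP(\mathcal N\cap\mathcal N^\dagger)=2\,\PP(\mathcal N\cap\mathcal N^\dagger\cap\mathcal E)=0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{exist}}

\paragraph{Step 1: truncation.}
The function $H^{\rm prod}_t$ is convex on $\R^{d+2}$. It is Lipschitz in each coordinate, with a constant $C_0$ depending only on the $M_i$, $f_i$ and $\|\lambda_i\|_\infty$. Write
\[
H^{\rm ext}_t(y)=\sum_\ell\int_0^{y^\ell}\beta_\ell(t,z)\,dz,
\]
where $\beta_\ell$ is nondecreasing in $z$. Let $b_t$ be the function obtained by truncating each $\beta_\ell$ to $[-C_0-1,C_0+1]$.

By the sum rule, $y$ minimizes $H_t$ on $\mathbb B$ if and only if there is $\chi\in\partial H^{\rm prod}_t(y)$ such that, for each $\ell$ and each $z$ in the $\ell$-th side of $\mathbb B$,
\[
\beta_\ell(t,z)\le-\chi_\ell\ \text{ if }z<y^\ell,\qquad\beta_\ell(t,z)\ge-\chi_\ell\ \text{ if }z>y^\ell .
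\]
Since $|\chi_\ell|\le C_0$, the truncation does not affect these conditions. Thus $H_t$ has the same minimizers as $H^\circ_t=H^{\rm prod}_t+b_t$, which is bounded and Lipschitz on $\mathbb B$ uniformly in $(t,\omega^0)$.

\paragraph{Step 2: equilibria are saddle points.}
For $\pi\in\boldsymbol\Pi=\Pi_1\times\dots\times\Pi_N$ and $P\in\mathcal P$, set
\[
L(\pi,P)=\sum_iM_iJ_i(\pi^i,P)+\E\int_0^Te^{-\rho t}b_t(P_t)\,dt .
\]
A profile $\pi$ maximizes $L(\cdot,P)$ exactly when each $\pi^i$ maximizes $J_i(\cdot,P)$. By Lemma \ref{kernel}, this is condition i of Definition \ref{def}.

Next, realize $\pi$ by strategies. As $P$ depends only on $\omega^0$, Fubini's theorem gives
\[
L(\pi,P)=\E\int_0^Te^{-\rho t}H^\circ_t(P_t)\,dt+c(\pi),
\]
where $c(\pi)$ collects the fixed costs, capital costs and scrap values. Condition ii therefore implies that $P$ minimizes $L(\pi,\cdot)$.

For the converse, note that $\one_{\tau^i_1<t\le\tau^i_2}\lambda_i(A^i+t-\tau^i_1)$ is $\mathbb G^i$-predictable. It is thus indistinguishable from a process that is predictable for the product filtration before augmentation. By Fubini's theorem, we may take $H^\circ(y)$ to be $\mathbb F^0$-progressively measurable for each $y$, and continuous in $y$.

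Suppose that $P$ minimizes $L(\pi,\cdot)$, and fix $y\in\mathbb B$. Replacing $P_t$ by $y$ on the set $\{H^\circ_t(y)<H^\circ_t(P_t)\}$ gives another element of $\mathcal P$, so this set is null. Letting $y$ run through a countable dense subset of $\mathbb B$ yields condition ii.

\paragraph{Step 3: existence.}
The set $\boldsymbol\Pi$ is convex and compact, and $L(\cdot,P)$ is affine and continuous. The set $\mathcal P$ is convex, closed and bounded in $L^2(dt\otimes d\PP^0)$, hence weakly compact. The map $L(\pi,\cdot)$ is convex and Lipschitz for the $L^2$ norm, hence weakly lower semicontinuous.

By Sion's theorem \cite{Sion}, a function on a product of compact convex sets has a saddle point if it is concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Together with Step 2, this proves part i.

\paragraph{Step 4: parts ii and iii.}
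For two saddle points $(\pi,P)$ and $(\pi',P')$,
\[
L(\pi,P)\le L(\pi,P')\le L(\pi',P')\le L(\pi',P)\le L(\pi,P).
\]
All these numbers are equal, so $(\pi,P')$ is a saddle point. This is part ii.

Consequently $P_t$ and $P'_t$ minimize the same function $H_t$ almost everywhere. If $F_0$ is strictly increasing, $H_t$ is the sum of a convex function and a strictly convex function of $(y^p,y^{op})$, so these coordinates of the minimizers agree. The same argument applies to $\Phi_k$ and $y^k$. \qed

\subsection{Proof of Theorem \ref{unique}}

By Theorem \ref{exist}.ii, $\tau$ and $\tau'$ are optimal for the same price process. We prove i and ii for any two optimal strategies. The cases of existing plants in i and of irreversible projects in ii are trivial.

We repeatedly use the following fact. Let $\vartheta,\sigma,\sigma'$ be stopping times and let $S$ be an event known at time $\vartheta$. If $\sigma,\sigma'\ge\vartheta$ on $S$, then $\sigma'\one_S+\sigma\one_{S^c}$ is a stopping time.

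\paragraph{Case (E1).}
Interchange the two strategies on $\{\tau_1>\tau'_1\}$, an event known at time $\tau_1\wedge\tau'_1$. This gives two strategies with entry times $\tau_1\wedge\tau'_1$ and $\tau_1\vee\tau'_1$. The sum of their gains is unchanged, so both are optimal. Lemma \ref{slope} gives
\[
\E[e^{-r(\tau_1\wedge\tau'_1)}]=\E[e^{-r(\tau_1\vee\tau'_1)}],
\]
and $r>0$ implies $\tau_1=\tau'_1$.

\paragraph{Case (X1).}
On $S=\{\tau_1=\tau'_1\}$, replace $\tau_2$ by $\tau_2\wedge\tau'_2$ and $\tau'_2$ by $\tau_2\vee\tau'_2$. Again the sum of the gains is unchanged, so both new strategies are optimal. Applying Lemma \ref{slope} to $\tau$ and its modification gives $\tau_2\le\tau'_2$ on $S$. The reverse inequality follows by symmetry.

\paragraph{Case (E2).}
Use the twin (a). Fix $t\in(0,T)$ and let $\mathcal N=\{\tau_1<t<\tau'_1\}$. The strategy $\tau'$ is optimal for the first producer, and $\tau^\dagger$ is optimal for the twin. On $\mathcal E$, let the first producer enter instead at $\tau'_1\wedge\tau_1^\dagger$, and the twin at $\tau'_1\vee\tau^\dagger_1$. Put
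\begin{align*}
w_s&=\one_{\mathcal E}\,e^{-\rho s}\big(\lambda(s-\tau_1^\dagger)-\lambda(s-\tau'_1)\big)^+,\\
\Theta&=\kappa\int_0^Tw_s\,ds+\one_{\mathcal E}\,K\big(e^{-r\tau_1^\dagger}-e^{-r\tau'_1}\big)^+ .
\end{align*}
As $\lambda$ is nondecreasing on $(-\infty,T]$, the gain of the first producer changes by $\int wg\,ds-\Theta$, and that of the twin by $\Theta-\int wg^\dagger ds$. Neither change has positive expectation, which is \eqref{exchange}.

On $\mathcal N\cap\mathcal N^\dagger\cap\mathcal E$ we have $\tau^\dagger_1<t<\tau'_1$, so $\Theta>0$. Lemma \ref{twin} gives $\PP(\mathcal N)=0$. Letting $t$ range over the rationals and exchanging $\tau$ and $\tau'$, we obtain $\tau_1=\tau'_1$.

\paragraph{Case (X2).}
For existing plants, use the twin (a), fix $t\in(0,T)$, and let
\[
\mathcal N=\{\tau_2<t<\tau'_2\}.
\]
For reversible projects, use the twin (b), fix $t\in(q,T)$, and let
\[
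\mathcal N=\{\tau_1=\tau'_1<q',\ q\le\tau_2<t<\tau'_2\}.
\]
In the second case $\tau'_1\wedge q'$ is almost surely a function of the shared inputs. In both cases, therefore, $\tau_1=\tau_1^{\prime\dagger}$ on $\mathcal N$.

The strategy $\tau$ is optimal for the first producer, and $\tau^{\prime\dagger}$ is optimal for the twin. Consider the event
\[
S=\mathcal E\cap\{\tau_1=\tau_1^{\prime\dagger}\le q\le\tau_2\wedge\tau_2^{\prime\dagger}\}\in\mathcal J_q .
\]
On $S$, let the first producer exit instead at $\tau_2\vee\tau_2^{\prime\dagger}$, and the twin at $\tau_2\wedge\tau_2^{\prime\dagger}$. Put
\begin{align*}
w_s&=\one_S\,e^{-\rho s}\lambda(A+s-\tau_1)\,\one_{\tau_2<s\le\tau_2^{\prime\dagger}},\\
\Theta&=\kappa\int_0^Tw_s\,ds+\one_S\,\widetilde K\big(e^{-r\tau_2}-e^{-r\tau_2^{\prime\dagger}}\big)^+ .
\end{align*}
The two gains change by $\int wg\,ds-\Theta$ and $\Theta-\int wg^\dagger ds$, so \eqref{exchange} holds.

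The event $\mathcal N\cap\mathcal N^\dagger\cap\mathcal E$ is contained in $S\cap\{\tau_2<\tau_2^{\prime\dagger}\}$. There $\Theta>0$, because $r>0$ and $\kappa\lambda+\widetilde K>0$. By Lemma \ref{twin}, $\PP(\mathcal N)=0$.

For existing plants, this gives $\tau'_2\le\tau_2$, and symmetry concludes. For reversible projects, letting $q',q,t$ range over the rationals shows that $\{\tau_1=\tau'_1<\tau_2<\tau'_2\}$ is null. The event $\{\tau_1=\tau_2<T\}$ is also null, since replacing both dates by $T$ on it raises the gain by
\[
(K-\widetilde K)(e^{-r\tau_1}-e^{-rT})>0 .
\]
Hence $\tau'_2\le\tau_2$ on $\{\tau_1=\tau'_1\}$, and symmetry concludes again.

\paragraph{Part iii.}
By i and ii, any two optimal strategies coincide. Split $U$ into two independent uniform variables, and realize the conditional law $\pi$ of an optimal strategy with each of them. The two realizations are optimal, hence equal. They are also independent given $\omega$, so $\pi$ is a Dirac mass at some $\sigma(\omega)$. As $\pi\in\Pi$, the components of $\sigma$ are $\mathbb H$-stopping times. \qed

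\subsection{Proof of Proposition \ref{select}}

Since $L$ has a saddle point, the equilibrium kernels are exactly the maximizers of the concave, upper semicontinuous function $\mathcal W(\pi)=\min_PL(\pi,P)$. They form a convex compact set.

The map $\pi\mapsto\xi$ is affine. It is continuous into $L^2$ with the weak topology, because for $\varphi\in L^2$,
\[
\E\int_0^T\varphi_t\,\xi^i_t\,dt=\E\int\Big(\int_{s_1}^T\varphi_t\,dt\Big)d\pi^i .
\]
Moreover, $\Xi$ is the square of an equivalent Hilbert norm of $\xi$. It therefore attains its minimum over equilibria at some $\pi^*$, and the corresponding $\xi^*$ is unique.

A strategy of the perturbed market is an extended strategy of the original one. If $\pi$ denotes the kernels averaged over $\zeta$, the equilibrium strategies of the perturbed market maximize
\[
\mathcal W(\pi)-\varepsilon\sum_iM_i\,\E[\zeta e^{-r_i\tau^i_1}].
\]
We have
\[
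e^{-r_i\tau^i_1}=e^{-r_iT}+\int_0^Tr_ie^{-r_it}\one_{\tau^i_1\le t}\,dt,\qquad
\E\big[\zeta\one_{\tau^i_1\le t}\mid\mathcal H^i_T\big]\ge\tfrac12(\xi^i_t)^2 .
\]
For any given $\pi$, equality is attained by taking $U_1=\zeta$ in \eqref{quantile}. Hence the averaged equilibrium kernel $\pi^\varepsilon$ maximizes $\mathcal W-\frac\varepsilon2\Xi$ on $\boldsymbol\Pi$.

Comparison with $\pi^*$ gives $\Xi(\pi^\varepsilon)\le\Xi(\pi^*)$ and $\mathcal W(\pi^\varepsilon)\to\max\mathcal W$. By semicontinuity, every cluster point of $\pi^\varepsilon$ is an equilibrium minimizing $\Xi$. Thus $\xi^\varepsilon\to\xi^*$ weakly, and the inequality between the norms makes the convergence strong. \qed

\subsection{Proof of Proposition \ref{represent}}

Measures generated by strategies belong to $\mathcal R$, by Itô's formula and localization. For the converse, fix $(\hat\mu,\hat m,\mu,m)\in\mathcal R$.

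\paragraph{Step 1: potentials.}
Let $Q$ be the semigroup of the process of time, age and state, frozen when time reaches $T$:
\[
Q_s\phi(t,a,x)=\E^{(x)}[\phi(t+s',a+s',X_{s'})],\qquad s'=s\wedge(T-t).
\]
Put $V\phi=\int_0^{T-t}Q_s\phi\,ds$. Let $\mathcal D$ be the linear span of the functions $e^{-\alpha t-\beta a}\chi(x)$ with $\alpha,\beta\ge0$. Here $\chi(x)=e^{-zx}$, $z\ge0$, for a conventional technology, and $\chi(x)=x^n$, $n\in\mathbb N\cup\{0\}$, for a renewable one. This is an algebra of bounded functions that contains the constants and generates the Borel $\sigma$-field.

In the conventional case,
\[
\E^{(x)}[e^{-zX_s}]=\exp\Big(-k\theta\int_0^s\varpi-\varpi(s)x\Big),\qquad\varpi'=-k\varpi-\tfrac12\delta^2\varpi^2,\quad\varpi(0)=z,
\]
and $\varpi$ is either zero or bounded away from zero on $[0,T]$. In the renewable case, the semigroup acts as a matrix exponential on polynomials of degree at most $n$.

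In both cases, for $\phi,\psi\in\mathcal D$ the function $u=V\phi+Q_T\psi$ is a test function with $(\partial_t+\mathcal L)u=-\phi$. By \eqref{lp} and the monotone class theorem,
\begin{equation}\label{pot}
\int(V\phi+Q_T\psi)\,d(\nu-\mu)=\int\phi\,dm
\end{equation}
for all bounded Borel $\phi$ and $\psi$. In particular, $\nu$ and $\mu$ determine $m$. The same statements hold for $(\hat\nu,\hat\mu,\hat m)$, with the semigroup $\widehat Q$ and the algebra $\widehat{\mathcal D}$ obtained by omitting the age.

\paragraph{Step 2: one stopping decision.}
Call a bounded Borel function $\psi$ \emph{tame} if $\|Q_s\psi-\psi\|_\infty\le Cs$ for some $C$ and all $s$. Elements of $\mathcal D$ are tame and Lipschitz in $a$.

Let $\psi$ be tame and $\eta>0$. Define $w$ by $w=\psi$ at $t=T$ and by the finite backward recursion $w=\max(\psi,Q_\eta w)$. Set
\[
v=\frac1\eta\int_0^\eta Q_sw\,ds .
\]
Then $v\ge\psi-C\eta$. Also $v=V\phi+Q_Tw$, where $\phi=(w-Q_\eta w)/\eta\ge0$. By \eqref{pot}, $\int v\,d\mu\le\int v\,d\nu$. Given $\varepsilon>0$, for small $\eta$ we therefore have
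\begin{equation}\label{bal}
\int\psi\,d\mu\le\int v\,d\nu+\varepsilon .
\end{equation}

By dynamic programming in discrete time, $v$ is the expected reward $\psi$ of the following rule. Wait for an independent time, uniform on $[0,\eta]$. Then inspect the process at intervals of length $\eta$, and stop at the first inspection at which $w=\psi$, or at $T$.

The function $v$ is tame, since $\|Q_sv-v\|_\infty\le2s\|w\|_\infty/\eta$. It is Lipschitz in $a$ if $\psi$ is, since $Q_s$, maxima and averages preserve the Lipschitz constant.

\paragraph{Step 3: two decisions.}
Let $\psi\in\mathcal D$ and $\hat\psi\in\widehat{\mathcal D}$, and take $v$ from Step 2. As $v$ is tame and Lipschitz in $a$, the function $\hat\psi(t,x)+v(t,0,x)$ is tame for $\widehat Q$. Apply Step 2 to it, for the measures $(\hat\nu,\hat\mu,\hat m)$, and call the result $\hat v$. From \eqref{bal} and the form of $\nu$,
\begin{align*}
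\int\psi\,d\mu+\int\hat\psi\,d\hat\mu
&\le\int v(0,\cdot)\,d\nu_0+\int\big(\hat\psi(t,x)+v(t,0,x)\big)\,d\hat\mu+\varepsilon\\
&\le\int v(0,\cdot)\,d\nu_0+\int\hat v(0,\cdot)\,d\hat\nu_0+2\varepsilon .
\end{align*}
Let projects enter by the rule for $\hat v$, and let all plants exit by the rule for $v$, with independent waiting times. By the strong Markov property, the last two integrals add up to $\int\psi\,d\mu'+\int\hat\psi\,d\hat\mu'$, where $(\hat\mu',\mu')$ is generated by these strategies.

\paragraph{Step 4: separation.}
Equip pairs of finite signed measures with the weak topology induced by $\widehat{\mathcal D}\times\mathcal D$, which is locally convex and Hausdorff. Since $X$ has continuous paths, the pair $(\hat\mu',\mu')$ generated by two strategies is a continuous affine function of their kernels. By Lemma \ref{kernel}, these pairs form a convex compact set.

Step 3 shows that no continuous linear functional strictly separates $(\hat\mu,\mu)$ from this set. By the Hahn--Banach theorem, $(\hat\mu,\mu)$ is generated by a pair of strategies. By \eqref{pot} and its analogue without age, these strategies also generate $m$ and $\hat m$. \qed

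\end{document}
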